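# A short proof that $n$-step mixed integer rounding functions with grid parameters generate facets for finite master cyclic group polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kianfar and Fathi showed that $n$-step mixed integer rounding (MIR) functions can generate facets for the master cyclic group polyhedron of order $N$ even when their breakpoints are not group elements. We give a short, self-contained proof of the facet property for all positive and negative $n$-step MIR functions whose first parameter is $1/t$, $t\in\mathbb N$, and whose other parameters are multiples of $1/\mathrm{lcm}(N,t)$. The proof rests on one observation: up to scaling and a linear term, the $n$-step MIR function is the generalized inverse of a nonnegative combination of floor functions. Neither the infinite group problem nor the known validity of the $n$-step MIR inequalities is used.

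*Keywords:* Integer programming; Mixed integer rounding; Group problem; Subadditivity; Facet

## 1. Introduction

The group polyhedra of Gomory (1969), and their infinite counterparts studied by Gomory and Johnson (1972a,b), are a standard source of cutting planes for integer programs. For integers $0<r<N$, let $C_N=\{0,\frac1N,\dots,\frac{N-1}N\}$ with addition modulo 1, and let
$$Y_C=\Big\{x\in\mathbb Z_+^{N-1}:\ \sum_{j=1}^{N-1}jx_j\equiv r \pmod N\Big\}.$$
The *finite master cyclic group polyhedron* is $P(C_N,\frac rN)=\mathrm{conv}(Y_C)$. Explicit families of its facets appear, for example, in Aráoz et al. (2003) and Dash and Günlük (2006).

Kianfar and Fathi (2009) constructed the $n$-step MIR functions, which depend on parameters $\alpha_1,\dots,\alpha_n$. Kianfar and Fathi (2010) then showed that their values on $C_N$ give facets for $P(C_N,\frac rN)$, including cases in which some breakpoints lie outside $C_N$. The case $n=2$ is due to Dash and Günlük (2006). The underlying inequalities were later generalized by Atamtürk and Kianfar (2012) and Sanjeevi and Kianfar (2012).

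We prove the facet property for every $n$, and for both the positive and the negative function, whenever the function is defined and
$$\alpha_1=\frac1t\ \ (t\in\mathbb N),\qquad \alpha_2,\dots,\alpha_n\in\frac1L\mathbb Z,\quad\text{where } L=\mathrm{lcm}(N,t). \tag{1}$$
No relation between $t$ and $N$ is assumed.

The copy of Kianfar and Fathi (2010) available to us ends before the statement of their main result, Theorem 4. Condition (1) is therefore our reconstruction of its hypothesis, and we could not check it against the printed statement. It covers their Lemma 1, which is the case $t\mid N$, and every facet obtained from that lemma through automorphisms and surjective homomorphisms of cyclic groups. We also show that the result fails if $L$ is replaced by $kL$ for any fixed integer $k\ge2$, or by $tN$.

The proof of Kianfar and Fathi (2010) goes through their Lemma 1, which depends on three earlier results: the validity of the $n$-step MIR inequalities, their facet property for the infinite group (both from Kianfar and Fathi, 2009), and a restriction theorem of Gomory and Johnson (1972b). A further step is then needed for breakpoints outside $C_N$. Our proof uses none of these results. The properties of the function follow from a change of radix, formula (5) below, and the facet property follows from a short computation with tight points.

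Formula (5) and its use are, to our knowledge, new. The computation with tight points adapts classical ideas. It combines a discrete form of the two-slope argument of Gomory and Johnson (1972b) with the idea of the homomorphism theorem of Gomory (1969, Theorem 19). The fact that inverting a superadditive sequence gives a subadditive one is also familiar, for instance from prefix normal words (Burcsi et al., 2017). All these steps are proved here in full.

Section 2 recalls the definitions. Section 3 contains the proof, and Section 4 adds continuous variables.

## 2. Background

Let $\alpha=(\alpha_1,\dots,\alpha_n)$ have positive entries. For $u\in\mathbb R$, define successive quotients and remainders by $u^{(0)}=u$ and
$$k_i(u)=\lfloor u^{(i-1)}/\alpha_i\rfloor,\qquad u^{(i)}=u^{(i-1)}-k_i(u)\alpha_i\qquad(i=1,\dots,n).$$
Given $b\in\mathbb R$, put $\tau_i=\lceil b^{(i-1)}/\alpha_i\rceil$ for $i=2,\dots,n$, and $T_i=\tau_{i+1}\cdots\tau_n$, with $T_n=1$. We call $(\alpha,b)$ *admissible* if
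$$b^{(i)}>0\quad(i=1,\dots,n),\qquad \tau_i\alpha_i\le\alpha_{i-1}\quad(i=2,\dots,n).$$
These are exactly the conditions under which the positive $n$-step MIR function is defined.

**Definition 1** (Kianfar and Fathi, 2009). For admissible $(\alpha,b)$, the *positive $n$-step MIR function* is
$$g_+^{\alpha,b}(u)=\frac{\alpha_1\delta(u)-T_1u^{(1)}}{(\alpha_1-b^{(1)})\,T_1}, \tag{2}$$
where
$$\delta(u)=\begin{cases}\displaystyle\sum_{i=2}^nT_ik_i(u)+\frac{u^{(n)}}{b^{(n)}}&\text{if }u^{(i)}<b^{(i)}\text{ for }i=1,\dots,n,\\[3mm] \displaystyle\sum_{i=2}^pT_ik_i(u)+T_p&\text{if }p\ge1\text{ is the first index with }u^{(p)}\ge b^{(p)}.\end{cases} \tag{3}$$
For admissible $(\alpha,-b)$, the *negative $n$-step MIR function* is $g_-^{\alpha,b}(u)=g_+^{\alpha,-b}(-u)$.

The two cases in (3) are the sets $I_n$ and $I_{p-1}$ of Kianfar and Fathi (2010). In the second case we have written their ceiling $\lceil u^{(p-1)}/\alpha_p\rceil$ as $k_p(u)+1$, which is correct because $u^{(p)}>0$.

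Two facts are immediate from the definition. Admissibility and the value $g_+^{\alpha,b}(u)$ depend on $b$ and $u$ only modulo $\alpha_1$. They are also unchanged when $\alpha$, $b$ and $u$ are multiplied by the same positive number.

A vector $\pi\in\mathbb R_+^{N-1}$ is *valid* if $\pi x\ge1$ for all $x\in Y_C$, and a point $x\in Y_C$ is *tight* if $\pi x=1$. The polyhedron $P(C_N,\frac rN)$ is full-dimensional, since adding $N$ to any coordinate preserves $Y_C$. Hence a valid $\pi$ defines a facet if its tight points span $\mathbb R^{N-1}$. Such a $\pi$ is also extreme: if it is a strict convex combination of valid vectors $\pi'$ and $\pi''$, then $\pi'-\pi''$ is orthogonal to every tight point, so $\pi'=\pi''$.

## 3. Using a change of radix to obtain facets for finite master cyclic group polyhedra

Under (1), multiplication by $L$ makes all the data integral. We therefore begin with the function on the integers.

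**Lemma 1.** *Let $(\alpha,b)$ be admissible and integral, with $0<b<\alpha_1$, and let $g=g_+^{\alpha,b}$. Then $g(0)=0$, and for all $u,v\in\mathbb Z$:*

(a) $g(u+v)\le g(u)+g(v)$;

(b) $g(u)+g(b-u)=1$;

(c) *$g(u)+g(1)=g(u+1)$ or $g(u+1)+g(-1)=g(u)$, and the second equation holds whenever $b\le u<\alpha_1$.*

**Proof.** Put $\alpha_{n+1}=1$ and $\tau_{n+1}=b^{(n)}$. For $i=1,\dots,n$ let
$$q_i=\tau_{i+1}\cdots\tau_{n+1}=b^{(n)}T_i,\qquad e_i=\alpha_i-\tau_{i+1}\alpha_{i+1},$$
and let $q_{n+1}=1$. Every $e_i$ is nonnegative, by admissibility and because $b^{(n)}<\alpha_n$. Since $b^{(i-1)}=(\tau_i-1)\alpha_i+b^{(i)}$ for $2\le i\le n$, summation gives
$$\sum_{i=p+1}^{n+1}(\tau_i-1)\alpha_i=b^{(p)}-1,\qquad\text{and hence}\qquad\sum_{i=p}^ne_i=\alpha_p-b^{(p)}\qquad(1\le p\le n). \tag{4}$$

*The change of radix.* Each $y\in\mathbb Z$ has a unique expansion $y=\sum_{i=1}^{n+1}d_iq_i$ with integer digits, where $d_1$ is unrestricted and $0\le d_i<\tau_i$ for $i\ge2$. The digits are $d_1=\lfloor y/q_1\rfloor$ and $d_i=\lfloor y/q_i\rfloor-\tau_i\lfloor y/q_{i-1}\rfloor$. Replacing each place value $q_i$ by $\alpha_i$ gives
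$$h(y):=\sum_{i=1}^{n+1}d_i\alpha_i\;=\;y+\sum_{i=1}^ne_i\Big\lfloor\frac y{q_i}\Big\rfloor. \tag{5}$$
The second expression shows that $h:\mathbb Z\to\mathbb Z$ is strictly increasing and superadditive, with $h(0)=0$. The first shows that
$$h(y+q_1)=h(y)+\alpha_1,\qquad h(y)+h(q_1-1-y)=b-1. \tag{6}$$
For the latter identity, use (4) and note that $q_1-1-y$ has digits $-d_1$ and $\tau_i-1-d_i$ for $i\ge2$.

*The inverse.* For $u\in\mathbb Z$ let $F(u)=\min\{y\in\mathbb Z:h(y)\ge u\}$. Thus $F(u)=y$ exactly when $h(y-1)<u\le h(y)$. We claim that
$$g(u)=\frac{\alpha_1F(u)-q_1u}{(\alpha_1-b)\,q_1}. \tag{7}$$
Both sides have period $\alpha_1$, so assume $0\le u<\alpha_1$. By (2), it suffices to show that $F(u)=y$ for $y=b^{(n)}\delta(u)$. Write $k_i=k_i(u)$. Then $k_1=0$, and for $i\ge2$ we have $0\le k_i<\tau_i$ whenever $u^{(i-1)}<b^{(i-1)}$.

In the first case of (3), $y$ has digits $k_1,\dots,k_n,u^{(n)}$, so $h(y)=u$.

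In the second case, $y=\sum_{i\le p}k_iq_i+q_p$. The digits of $y-1$ are $k_1,\dots,k_p$, followed by $\tau_i-1$ for $i>p$. Also, $y$ is divisible by each of $q_p,\dots,q_n$. Hence (4) and (5) give
$$h(y-1)=u-u^{(p)}+b^{(p)}-1<u,$$
$$h(y)\ge h(y-1)+1+\sum_{i=p}^ne_i=u-u^{(p)}+\alpha_p>u.$$
This proves (7). In particular $g(0)=0$, and each assertion reduces to a property of $F$.

(a) We have $h(F(u)+F(v))\ge h(F(u))+h(F(v))\ge u+v$. Therefore $F(u+v)\le F(u)+F(v)$.

(b) By (6), the inequalities $h(y-1)<u\le h(y)$ are equivalent to $h(q_1-y-1)<b-u\le h(q_1-y)$. Therefore $F(u)+F(b-u)=q_1$.

(c) Since $h$ is strictly increasing, $F(u+1)-F(u)\in\{0,1\}$ and $F(1)=1$. By (6), $h(q_1-1)=b-1$ and $h(q_1)=\alpha_1$, so $F$ equals $q_1$ on $\{b,\dots,\alpha_1\}$. In particular $F(-1)=F(\alpha_1-1)-q_1=0$. An increment of 1 thus gives the first equation, and an increment of 0 gives the second. ∎

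**Example 1.** Take $\alpha=(20,5,2)$ and $b=8$, which is Example 1 of Kianfar and Fathi (2010) multiplied by 20. Then $h(y)=2y+\lfloor y/2\rfloor+10\lfloor y/4\rfloor$, with values $0,2,5,7,20$ at $y=0,\dots,4$. For $0\le u\le20$, $F(u)$ counts the elements of $\{0,2,5,7\}$ smaller than $u$, and $g(u)=(5F(u)-u)/12$.

We can now prove the main result.

**Theorem 1.** *Let $n,N,r\in\mathbb N$ with $0<r<N$, and let $\alpha$ satisfy (1). If $(\alpha,\frac rN)$ is admissible, then $\pi_j=g_+^{\alpha,r/N}(\frac jN)$, $j=1,\dots,N-1$, defines a facet for $P(C_N,\frac rN)$. If $(\alpha,-\frac rN)$ is admissible, the same holds for $\pi_j=g_-^{\alpha,r/N}(\frac jN)$.*

**Proof.** The coordinate permutation $j\mapsto N-j$ maps $P(C_N,\frac{N-r}N)$ onto $P(C_N,\frac rN)$ and turns the first assertion into the second. So we consider only $g_+$.

Let $a=L/t$ and $c=L/N$. These integers are coprime, and $a$ divides $N$. Let $b$ be the remainder of $cr$ modulo $a$, which is nonzero by admissibility. Lemma 1 applies to $g=g_+^{L\alpha,b}$, which has period $a$, and $\pi_j=g(cj)$. We read subscripts modulo $N$, with $\pi_0=0$. We regard a point of $Y_C$ as a list of residues modulo $N$ with sum $r$, ignoring zero entries.

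*Validity.* By (a), $a\,g(u)\ge g(au)=0$, so $\pi\ge0$. By (a) and (b), every $x\in Y_C$ satisfies
$$\pi x\ge g\Big(c\sum_jjx_j\Big)=g(b)=1.$$

*The tight points span.* Let $\lambda\in\mathbb R^{N-1}$ be orthogonal to every tight point, and put $\lambda_0=0$. We must show that $\lambda=0$.

By (b), each list $(j,r-j)$ is tight. So $\lambda_j+\lambda_{r-j}=0$, and in particular $\lambda_r=0$. If $\pi_i+\pi_j=\pi_{i+j}$, then $(i,j,r-i-j)$ is tight as well. Consequently
$$\pi_i+\pi_j=\pi_{i+j}\quad\Longrightarrow\quad\lambda_i+\lambda_j=\lambda_{i+j}. \tag{8}$$
Since $\pi_a=0$ and $\pi_{j+a}=\pi_j$, we obtain $\lambda_{j+a}=\lambda_j+\lambda_a$ for all $j$. Thus $(N/a)\lambda_a=\lambda_N=0$, and $\lambda$ has period $a$.

Choose $w$ with $cw\equiv1\pmod a$, so that $\pi_{wu}=g(u)$ for $u\in\mathbb Z$, and put $\mu(u)=\lambda_{wu}$. Then $\mu$ has period $a$ and $\mu(cj)=\lambda_j$. In particular $\mu(b)=\mu(a)=0$. By (c) and (8),
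$$\mu(u+1)-\mu(u)\in\{\mu(1),\,-\mu(-1)\}\qquad(u\in\mathbb Z),$$
and the increment is $-\mu(-1)$ for $b\le u<a$. Summing over this range gives $\mu(-1)=0$. Every increment is now $0$ or $\mu(1)$, so $\mu$ is monotone. A monotone periodic function is constant. Hence $\mu=0$, and so $\lambda=0$. ∎

**Example 2.** Let $N=20$, $r=16$ and $\alpha=(\frac13,\frac1{12},\frac1{30})$. Then $L=60$, $c=3$, and $g$ is the function of Example 1. Theorem 1 gives the facet
$$\pi=\tfrac1{12}(7,9,11,8,5,2,4,6,8,10,7,4,1,3,5,12,9,6,3).$$
The breakpoint $\frac1{60}$ of $g_+^{\alpha,16/20}$ is not in $C_{20}$, and the linear interpolation of $\pi$ has three slopes.

The rest of this section concerns the scope of (1) and is not needed for the proof.

Lifting through homomorphisms of cyclic groups produces no facets beyond those of Theorem 1. Indeed, a homomorphism of $C_{N'}$ onto $C_N$ that sends $\frac{r'}{N'}$ to $\frac rN$ is multiplication by a positive integer $s$, and
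$$g_\pm^{\alpha,r/N}(su)=g_\pm^{\alpha/s,\,r'/N'}(u).$$
For $\alpha_1=1/t$, condition (1) says that every $\alpha_i$ lies in $\frac1N\mathbb Z+\alpha_1\mathbb Z$. Surjectivity gives $\frac s{N'}\mathbb Z+\mathbb Z=\frac1N\mathbb Z$, so $\alpha/s$ satisfies (1) for $N'$.

Condition (1) is not necessary in every instance. For $N=2$, any admissible $\alpha$ with $\alpha_1=1$ gives the facet $x_1\ge1$. However, the grid in (1) cannot be refined in general, as the next example shows. Köppe and Zhou (2018, Appendix A) give a related example of an extreme function whose restriction to a subgroup is not extreme.

**Example 3.** Let $N=8t$, $r=5$ and $\alpha=(\frac1t,\frac\theta N)$ with $3\le\theta\le4$. Then $L=N$ and $(\alpha,\frac rN)$ is admissible. By Definition 1, the coefficients $\pi_j=g_+^{\alpha,r/N}(\frac jN)$ have period 8, and
$$(\pi_0,\dots,\pi_7)=\tfrac13\,(0,\ 4\sigma-1,\ 2,\ 1,\ 4-4\sigma,\ 3,\ 2,\ 1),\qquad\sigma=\frac1{5-\theta}.$$
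For $3<\theta<4$, $\pi$ is a strict convex combination of the two distinct facets given by $\theta=3$ and $\theta=4$, so it is not a facet. Taking $\theta=3+\frac1k$ shows that $L$ cannot be replaced by $kL$ for any integer $k\ge2$. Taking also $t=k$ shows that it cannot be replaced by $tN$.

## 4. Extension to polyhedra with continuous variables

Let $\bar P(C_N,\frac rN)$ be the convex hull of the points $(x,s^+,s^-)\in\mathbb Z_+^{N-1}\times\mathbb R_+^2$ with
$$\sum_{j=1}^{N-1}\frac jNx_j+s^+-s^-\equiv\frac rN\pmod1.$$
The passage from $P$ to $\bar P$ goes back to Gomory and Johnson (1972a). We include the argument for completeness.

**Corollary 1.** *If $\pi$ is one of the facets in Theorem 1, then*
$$\pi x+N\pi_1s^++N\pi_{N-1}s^-\ge1$$
*defines a facet for $\bar P(C_N,\frac rN)$.*

**Proof.** At a feasible point, $k=N(s^+-s^-)$ is an integer. Add $k$ to $x_1$ if $k\ge0$, and add $-k$ to $x_{N-1}$ otherwise. This gives a point $x'\in Y_C$ with
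$$1\le\pi x'\le\pi x+N\pi_1s^++N\pi_{N-1}s^-,$$
so the inequality is valid.

The proof of Theorem 1 supplies $N-1$ linearly independent tight points with $s^+=s^-=0$. In the tight list $(1,r-1)$, replace the first entry by $s^+=\frac1N$. In the tight list $(N-1,r+1)$, replace the first entry by $s^-=\frac1N$. We now have $N+1$ linearly independent tight points. Finally, $\bar P(C_N,\frac rN)$ is full-dimensional, because adding $N$ to any coordinate preserves feasibility. ∎

## References

Aráoz, J., Evans, L., Gomory, R.E., Johnson, E.L., 2003. Cyclic group and knapsack facets. Mathematical Programming 96, 377–408.

Atamtürk, A., Kianfar, K., 2012. $n$-step mingling inequalities: new facets for the mixed-integer knapsack set. Mathematical Programming 132, 79–98.

Burcsi, P., Fici, G., Lipták, Zs., Ruskey, F., Sawada, J., 2017. On prefix normal words and prefix normal forms. Theoretical Computer Science 659, 1–13.

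Dash, S., Günlük, O., 2006. Valid inequalities based on simple mixed-integer sets. Mathematical Programming 105, 29–53.

Gomory, R.E., 1969. Some polyhedra related to combinatorial problems. Linear Algebra and its Applications 2, 451–558.

Gomory, R.E., Johnson, E.L., 1972a. Some continuous functions related to corner polyhedra. Mathematical Programming 3, 23–85.

Gomory, R.E., Johnson, E.L., 1972b. Some continuous functions related to corner polyhedra, II. Mathematical Programming 3, 359–389.

Kianfar, K., Fathi, Y., 2009. Generalized mixed integer rounding inequalities: facets for infinite group polyhedra. Mathematical Programming 120, 313–346.

Kianfar, K., Fathi, Y., 2010. Generating facets for finite master cyclic group polyhedra using $n$-step mixed integer rounding functions. European Journal of Operational Research 207, 105–109.

Köppe, M., Zhou, Y., 2018. All cyclic group facets inject. arXiv:1807.09758.

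Sanjeevi, S., Kianfar, K., 2012. Mixed $n$-step MIR inequalities: facets for the $n$-mixing set. Discrete Optimization 9, 216–235.
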